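# Exact Minimax Bias of Conservative Variance Estimators in Strip-Plot Designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: We determine how small the bias of a conservative variance estimator can be in a strip-plot design, under randomization alone. Arbitrary estimators compete, and factor levels may be replicated within blocks. The optimal bias bounds are characterized through four matrices whose order is the number of treatment combinations. For the unreplicated design, this gives the minimax bias, relative to the variation of the potential outcomes, for every contrast. The usual between-block estimator can exceed it by a factor as large as $\min(P,Q)-1$, where $P$ and $Q$ are the numbers of levels. For replicated designs with $B$ blocks of size $R\times C$, the minimax bias for every main effect or interaction contrast is $1/\{B\min(R,C)-1\}$, against $1/(B-1)$ for the usual estimator. For product contrasts, we find the complete trade-off among the block, row, column and row-by-column parts of the bias. The exact cost of nonnegativity among quadratic estimators and an extension to several factors are also obtained.

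*Key words*: Analysis of variance; conservative variance estimator; minimaxity; potential outcomes; two-sided randomization.

*2020 Mathematics Subject Classification*: 62K15, 62C20.

## 1. Introduction

A strip-plot design randomizes one factor over the rows and another over the columns of each block. Long used in agriculture and industry, it now also appears in marketplace experiments, where rows are buyers, columns are sellers, and each level is given to many rows or columns of a single block. In a potential outcomes framework, the sampling variance of a contrast estimator cannot be estimated without bias. One therefore uses a conservative estimator, and wants its bias to be small.

Alqallaf, Huda and Mukerjee (2019) studied the design with one row or column per level. They proved that the between-block variance estimator, denoted here by $v_0$, is minimax among estimators that are quadratic, nonnegative and unbiased under between-block additivity. The present paper drops these three restrictions and allows replication within blocks. After the setup in Section 2, we characterize in Section 3 the bias bounds that an arbitrary conservative estimator can satisfy (Theorem 1). If bias is measured against departure from additivity, then $v_0$ remains minimax, apart from one exceptional case. If it is measured against the variation of the potential outcomes, then $v_0$ is usually not minimax, even in the original design. Our main results, Theorems 2 and 3, give the exact minimax bias and estimators attaining it. Theorems 4 and 5 deal with nonnegativity and with several factors. Section 4 gives numerical comparisons, and the longer proofs are in the appendix.

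We now indicate the closest earlier work. Minimax bias within restricted classes was studied by Mukerjee, Dasgupta and Rubin (2018), Mukerjee and Dasgupta (2022) and Bai et al. (2026). For general designs, Harshaw, Middleton and Sävje (2026) optimize quadratic variance bounds by semidefinite programming, and we use their description of such bounds through pairs of outcomes that cannot be observed together. Klosin and Roth (2026) characterize the conservative quadratic estimators that are exact under the sharp null hypothesis, and prove a minimum operator norm property of their estimator; our Corollary 1 is a counterpart for arbitrary estimators. For a single two-sided block, conservative estimators were given by Masoero et al. (2026) and Tian et al. (2026). Yap (2023) showed, in a related design-based setting, that the sum of two one-way clustered estimators is conservative. To our knowledge, the exact lower bounds below, and the estimators that first attain them in the row-by-column stratum, are new.

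## 2. Preliminaries

Factors $F$ and $G$ have $P\ge2$ and $Q\ge2$ levels. There are $B\ge1$ blocks, each an $R\times C$ array, and $N=BRC$ units in all. In each block, $R_p\ge1$ rows receive level $p$ of $F$ and $C_q\ge1$ columns receive level $q$ of $G$, where $\sum R_p=R$ and $\sum C_q=C$. All such allocations are equiprobable, independently for rows, columns and blocks. The design is *unreplicated* if $B\ge2$ and all $R_p,C_q$ equal 1. It is *replicated* if all $R_p,C_q$ are at least 2.

We write $t=pq$ and $t^*=p^*q^*$ for treatment combinations. Let $Y_b(rc)$ be the $PQ\times1$ vector of potential outcomes of the unit in row $r$ and column $c$ of block $b$. These are arbitrary real numbers. Their row, column, block and overall means are $\bar Y_b(r\bullet)$, $\bar Y_b(\bullet c)$, $\bar Y_b$ and $\bar Y$. A treatment contrast is $\tau=l'\bar Y$, where $l\ne0$ and $l'1=0$. Let $\hat Y_b$ be the vector of observed treatment means in block $b$, and $\hat Y$ the average of these vectors. Then $\hat\tau=l'\hat Y$ is unbiased for $\tau$.

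A *variance estimator* $v$ is any real Borel function of the assignment and the observed outcomes. It is *conservative* if $\mathrm{bias}(v)=E(v)-\mathrm{var}(\hat\tau)\ge0$ for all potential outcomes.

The block, row, column and row-by-column strata are numbered $0,1,2,3$. Their components are

$$e_0=\bar Y_b-\bar Y,\quad e_1=\bar Y_b(r\bullet)-\bar Y_b,\quad e_2=\bar Y_b(\bullet c)-\bar Y_b,\quad e_3=Y_b(rc)-\bar Y-e_0-e_1-e_2 .$$

Their degrees of freedom are $\nu_0=B-1$, $\nu_1=B(R-1)$, $\nu_2=B(C-1)$ and $\nu_3=B(R-1)(C-1)$, and their matrices of mean squares and products are

$$M_s=\nu_s^{-1}\sum_{b,r,c}e_se_s',\qquad 0\le s\le3. \tag{1}$$

If $B=1$, stratum 0 is absent, and every matrix or constant attached to it is taken as zero.

We write $\langle A,M\rangle=\mathrm{tr}(AM)$, $\circ$ for the entrywise product, $J$ for a matrix of ones, and $A\preceq M$ when $M-A$ is nonnegative definite (nnd). By Schur's theorem, an entrywise product of nnd matrices is nnd. With $\delta$ the Kronecker delta, put

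$$L=ll',\qquad \Phi(t,t^*)=\frac{R\,\delta(p,p^*)}{R_p}-1,\qquad \Gamma(t,t^*)=\frac{C\,\delta(q,q^*)}{C_q}-1 .$$

The matrices $\Phi$ and $\Gamma$ are nnd by the Cauchy–Schwarz inequality.

## 3. Main results

### 3.1 Analysis of variance estimators

The observed counterparts of the $M_s$ are as follows.

- $S_0=RC\sum_b(\hat Y_b-\hat Y)(\hat Y_b-\hat Y)'/(B-1)$.
- For $R_p\ge2$, take the sample covariance, over the rows at level $p$ in a block, of a row's observed means under $pq$ and $pq^*$. Then $S_1(pq,pq^*)$ is $C$ times its average over blocks.
- For $C_q\ge2$, $S_2(pq,p^*q)$ is defined likewise, with rows and columns interchanged.
- For $R_p,C_q\ge2$, $S_3(pq,pq)$ is the average over blocks of the residual mean square of the $R_p\times C_q$ table observed under $pq$.

All other entries of $S_1,S_2,S_3$ are called *unavailable* and are set to zero. An *ANOVA estimator* is

$$v=N^{-1}\sum_s\langle A_s,S_s\rangle,$$

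where each $A_s$ is symmetric and vanishes at the unavailable entries of $S_s$. The between-block estimator $v_0=\sum_b(l'\hat Y_b-\hat\tau)^2/\{B(B-1)\}$ has $A_0=L$ and $A_1=A_2=A_3=0$.

**Proposition 1.** *An ANOVA estimator has bias $N^{-1}\sum_s\langle X_s,M_s\rangle$, with bias matrices*

$$\begin{gathered}X_0=A_0,\qquad X_1=A_1+\Phi\circ(A_0-L),\qquad X_2=A_2+\Gamma\circ(A_0-L),\\ X_3=A_3+\Gamma\circ A_1+\Phi\circ A_2+\Phi\circ\Gamma\circ(A_0-L).\end{gathered}\tag{2}$$

This is a moment calculation of the kind in Cornfield and Tukey (1956), and is given in the appendix. Inverting (2), we get $A_0=X_0$ and

$$\begin{gathered}A_1=X_1+\Phi\circ(L-X_0),\qquad A_2=X_2+\Gamma\circ(L-X_0),\\ A_3=X_3-\Phi\circ X_2-\Gamma\circ A_1=X_3-\Gamma\circ X_1-\Phi\circ A_2.\end{gathered}\tag{3}$$

Since $\Phi=-1$ where $p\ne p^*$ and $\Gamma=-1$ where $q\ne q^*$, the bias matrices always satisfy

$$\begin{aligned}&X_0+X_1-L\ \text{ and }\ X_2+X_3\ \text{ vanish where }p\ne p^*,\\ &X_0+X_2-L\ \text{ and }\ X_1+X_3\ \text{ vanish where }q\ne q^*.\end{aligned}\tag{4}$$

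Conversely, in a replicated design, any symmetric $X_s$ satisfying (4) define an ANOVA estimator through (3).

### 3.2 Characterization of the attainable bias bounds

For nnd matrices $K_0,\dots,K_3$, consider the requirement

$$0\le \mathrm{bias}(v)\le N^{-1}\sum_s\langle K_s,M_s\rangle\quad\text{for all potential outcomes.}\tag{5}$$

For any $s$ and any vector $y$, there are potential outcomes with $M_s=yy'$ and the other three matrices in (1) zero. Hence an ANOVA estimator satisfies (5) if and only if $0\preceq X_s\preceq K_s$ for all $s$.

**Theorem 1.** *For any design and any contrast, some variance estimator satisfies (5) if and only if some ANOVA estimator does.*

Thus the search over all estimators reduces to a semidefinite program in four matrices of order $PQ$, whatever the size of the experiment.

The bound in (5) vanishes under strict additivity exactly when $K_s1=0$ for all $s$. For such bounds, replication almost never helps. Call the situation *exceptional* if the support of $l$ lies within a single level of one factor, and $R_p,C_q\ge2$ for every $pq$ in that support.

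**Corollary 1.** *Suppose the situation is not exceptional and $K_s1=0$ for all $s$. If some variance estimator satisfies (5), then $B\ge2$ and $v_0$ also satisfies (5).*

*Proof.* Take the ANOVA estimator given by Theorem 1. Then $X_s1=0$. By (4), $\sum X_s-L$ is diagonal. It annihilates $1$, so it is zero. As the $X_s$ are nnd, $X_s=x_sL$ with $x_s\ge0$ and $\sum x_s=1$.

If the support of $l$ meets two levels of $F$, then (4) gives $x_2=x_3=0$. If it meets two levels of $G$, then $x_1=x_3=0$. Suppose only the first of these holds. For $t$ in the support, (3) gives

$$A_1(t,t)=x_1l_t^2R/R_p,\qquad A_3(t,t)=-(C/C_q-1)A_1(t,t).$$

Some such $t$ has $R_p=1$ or $C_q=1$, which forces $x_1=0$. The remaining case is symmetric. Thus $L=X_0\preceq K_0$, while $v_0$ has bias matrices $(L,0,0,0)$. □

Taking $K_0$ proportional to $L$ and the other $K_s$ zero recovers the minimax value of Alqallaf, Huda and Mukerjee (2019). To improve on $v_0$, one must accept some bias under additivity. We now find exactly how much can be gained.

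### 3.3 Minimaxity in the unreplicated design

Let $w$ be a probability distribution on the treatment combinations, with the same support as $l$ and with marginals $\alpha_p$ and $\beta_q$. The *canonical* choice is $w_t\propto|l_t|$. Let $D$ be diagonal, with entries $l_t^2/w_t$ on the support and zero elsewhere. Put

$$m_s=\langle D,M_s\rangle,\qquad T=N^{-1}\sum_s\nu_sm_s=\sum_tD(t,t)V_t,$$

where $V_t$ is the variance, with divisor $N$, of the potential outcomes under $t$. The choice $w_t\propto l_t^2$ makes $T$ proportional to the unweighted sum of the $V_t$ over the support.

We say that $v$ has *profile* $\gamma=(\gamma_0,\dots,\gamma_3)\ge0$ if

$$0\le\mathrm{bias}(v)\le N^{-1}\sum_s\gamma_sm_s\quad\text{for all potential outcomes.}$$

A profile is *attainable* if some variance estimator has it. For conservative $v$, let $\lambda(v)$ be the least $\lambda$ such that the bias is at most $\lambda\rho^2$ on the contour $T=\rho^2$, for every $\rho\ge0$. Equivalently, it is the least $\lambda$ for which $v$ has profile $(\lambda\nu_0,\dots,\lambda\nu_3)$. The *minimax bias* $\lambda^*$ is the infimum of $\lambda(v)$ over all conservative estimators.

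For a vector $y$, regard $f_t=l_ty_t/w_t$ as a random variable under $w$. Then $y'Dy=E_wf^2$ and $y'Ly=(E_wf)^2$. Define symmetric matrices $L_F$ and $L_G$ by

$$y'L_Fy=E_w\{E_w(f\mid p)^2\},\qquad y'L_Gy=E_w\{E_w(f\mid q)^2\}.$$

Also, let $y'L_+y$ be the squared norm of the projection of $f$ on the sums of a function of $p$ and a function of $q$. Note that $L_F$ vanishes where $p\ne p^*$, that $L_G$ vanishes where $q\ne q^*$, and that

$$L\preceq L_F,\,L_G\preceq L_+\preceq D .$$

In particular, $v_0$ has profile $(1,0,0,0)$. Taking $f$ constant shows that $\lambda(v_0)=1/(B-1)$.

Let $\kappa=\max(\kappa_F,\kappa_G)$, where, with square roots taken entrywise,

$$\kappa_F=\frac{\lambda_{\max}\{P\,\mathrm{diag}(\alpha)-\sqrt\alpha\sqrt\alpha'\}}{P-1},\qquad \kappa_G=\frac{\lambda_{\max}\{Q\,\mathrm{diag}(\beta)-\sqrt\beta\sqrt\beta'\}}{Q-1}.$$

**Theorem 2.** *Let the design be unreplicated, and put $n=\min(P,Q)$.*

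(a) *For every contrast and every $w$,*
$$\lambda^*=\kappa/(B-1),$$
*and this is attained by the nonnegative estimator $\kappa\langle L_+,S_0\rangle/N$.*

(b) *We have $1/(n-1)\le\kappa\le1$, with $\kappa=1/(n-1)$ when $\alpha$ and $\beta$ are uniform. The estimator $v_0$ is minimax if and only if $n=2$ or the support of $l$ lies within a single level of one factor.*

(c) *Let $n\ge3$ and $w_t=1/(PQ)$ for all $t$. Then $\gamma$ is attainable if and only if, for some $\theta\in[0,1]$, it is componentwise at least*

$$\left(\max\Big\{1-\theta,\frac{\theta}{n-2}\Big\},\ \ \theta\,\frac{P-1}{P-2},\ \ \theta\,\frac{Q-1}{Q-2},\ \ \theta\,\frac{n-1}{n-2}\right).\tag{6}$$

*The profile (6) is attained by the nonnegative estimator $\langle A(\theta),S_0\rangle/N$, where*

$$A(\theta)=(1-\theta)L+\theta\left\{\frac{L_F-L}{P-2}+\frac{L_G-L}{Q-2}\right\}.$$

In (c), $\theta=0$ gives $v_0$, and $\theta=(n-2)/(n-1)$ gives a minimax estimator.

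### 3.4 Minimaxity in replicated designs

Call $w$ *regular* if every $\alpha_p$ and every $\beta_q$ is at most $1/2$. The canonical weights are regular for every main effect contrast and every interaction contrast, because no term of a zero sum exceeds half the sum of the absolute values. They are also regular for the difference of two treatment combinations that differ in both factors.

Call $w$ a *product* if $w_{pq}=\alpha_p\beta_q$. The canonical weights are a product whenever $l_{pq}=a_pb_q$. This includes all main effect contrasts and the usual single degree of freedom interaction contrasts.

Two new estimators, $v_1$ and $v_2$, are defined through (3) by the following bias matrices. The first requires $B\ge2$.

| | $X_0$ | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|---|
| $v_1$ | $L+\frac12(D-L_F-L_G)$ | $\frac12L_G$ | $\frac12L_F$ | $0$ |
| $v_2$ | $0$ | $L+\frac12(D-L_F)$ | $L+\frac12(D-L_G)$ | $\frac12(L_F+L_G)-L$ |

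Both rows satisfy (4), so the estimators exist in every replicated design.

**Theorem 3.** *Let the design be replicated, let $w$ be regular, and put $n=\min(R,C)$.*

(a) *Every attainable profile satisfies*
$$\gamma_0+\gamma_1\ge1,\qquad\gamma_0+\gamma_2\ge1,\qquad\gamma_0+\gamma_3\ge\tfrac12.\tag{7}$$

(b) *If $w$ is a product, every $\gamma\ge0$ satisfying (7) is attained by a convex combination of $v_0$, $v_1$ and $v_2$. These have profiles*
$$(1,0,0,0),\qquad(\tfrac12,\tfrac12,\tfrac12,0),\qquad(0,1,1,\tfrac12).$$

(c) *Whether or not $w$ is a product,*
$$\lambda^*=1/(Bn-1),$$
*and this is attained by $\theta v_0+(1-\theta)v_2$ with $\theta=(B-1)/(Bn-1)$.*

For $B\ge2$, the maximum bias of $v_0$ is therefore more than $n$ times the minimum possible. For a single block and product weights, $v_2$ has the smallest possible constant in all three strata simultaneously.

Part (b) also tells us which estimator to use. If $B\ge2$ and bounds $m_s\le\mu_s$ are anticipated, the best guarantee that any profile provides is

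$$N^{-1}\min\{\mu_0,\ \ \tfrac12(\mu_0+\mu_1+\mu_2),\ \ \mu_1+\mu_2+\tfrac12\mu_3\},$$

the three terms corresponding to $v_0$, $v_1$ and $v_2$.

### 3.5 The cost of nonnegativity

The estimators $v_1$ and $v_2$ can be negative. Call an estimator *nonnegative quadratic* if, for each assignment, it is an nnd quadratic form in the observed outcomes. An example is

$$v_3=\{\langle L_F,S_1\rangle+\langle L_G,S_2\rangle\}/N .$$

Under the weights of the next theorem, $v_3$ is the sum of the row-clustered and column-clustered Neyman estimators.

**Theorem 4.** *Let the design be replicated, let $l$ have no zero element, and suppose the weights $w_{pq}=R_pC_q/(RC)$ are regular. Then $\gamma\ge0$ is a profile of a nonnegative quadratic estimator if and only if $\gamma_0+\gamma_s\ge1$ for $s=1,2,3$. Convex combinations of $v_0$ and $v_3$ attain all these profiles.*

In this setting, then, nonnegativity of a quadratic estimator changes the $1/2$ in (7) to 1 and costs nothing else. In particular, Theorem 3(c) holds with $v_3$ in place of $v_2$.

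### 3.6 Several factors

Consider one block that is an $R^{(1)}\times\dots\times R^{(k)}$ array of $N$ units. The levels of factor $i$ are completely randomized over the slices in direction $i$, independently over $i$, with at least two slices per level. Each nonempty $\sigma\subseteq\{1,\dots,k\}$ indexes a stratum with $\prod_{i\in\sigma}(R^{(i)}-1)$ degrees of freedom. Define $\hat\tau$, $M_\sigma$, $m_\sigma$ and profiles as before. Suppose $w$ is a product of $k$ distributions, none having an atom larger than $1/2$.

**Theorem 5.** *A profile $(\gamma_\sigma)$ is attainable if and only if $\gamma_\sigma\ge2^{1-|\sigma|}$ for every $\sigma$.*

## 4. Numerical results

Table 1 shows the ratio $\lambda(v_0)/\lambda^*$ for several main effect contrasts of $F$, with canonical weights and $B=4$. The entries are exact values from Theorems 2 and 3.

Table 1. *Maximum bias of $v_0$ divided by the minimax bias*

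| $P=Q$ | Coefficients over levels of $F$ | $R_p=C_q=1$ | $R_p=C_q=2$ | $R_p=C_q=5$ |
|---|---|---|---|---|
| 2 | $(1,-1)$ | 1 | 5 | 13 |
| 3 | $(1,0,-1)$ | 4/3 | 23/3 | 59/3 |
| 3 | $(1,-2,1)$ | 8/5 | 23/3 | 59/3 |
| 4 | $(3,1,-1,-3)$ | 2 | 31/3 | 79/3 |
| 4 | $(1,-1,-1,1)$ | 3 | 31/3 | 79/3 |

For a single block, take $P=Q=2$, equal replication, the interaction $l=(1,-1,-1,1)'$ and canonical weights. Then (3) gives

$$v_2=\{\tfrac12\langle D+L_F,S_1\rangle+\tfrac12\langle D+L_G,S_2\rangle-\langle D,S_3\rangle\}/N .$$

Suppose strict additivity holds. If $M_3=J$ and $M_1=M_2=0$, then $\mathrm{var}(\hat\tau)=16/N$. Here $v_2$ is unbiased, whereas $E(v_3)=32/N$. If instead $M_1=J$ and $M_2=M_3=0$, then $v_3$ is unbiased and $v_2$ has bias $8/N$. Thus our optimality results concern the maximum bias and do not assert uniform dominance.

## Appendix

The quantities of interest in the first lemma are the individual potential outcomes, collected in one vector $Y$. Write $\tau=g'Y$. Call a pair of coordinates of $Y$ *hidden* if no assignment reveals both. Every single coordinate is revealed by some assignment.

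For quadratic estimators, the conclusion of the lemma is the design compatibility condition of Harshaw, Middleton and Sävje (2026). We reach arbitrary estimators by the classical device of two indistinguishable priors.

**Lemma A.1.** *Suppose $0\le\mathrm{bias}(v)\le Y'\mathbf KY$ for all $Y$. Then there is a symmetric $\mathbf X$ with $0\preceq\mathbf X\preceq\mathbf K$ that agrees with $gg'$ at all hidden pairs.*

*Proof.* The function $h(Y)=\mathrm{bias}(v)-\tau^2=E(v-\hat\tau^2)$ is a finite sum of terms, each depending only on the coordinates revealed by one assignment. Also $|h(Y)|\le\text{const}\cdot\|Y\|^2$.

For a set $I$ of coordinates, let $Y^I$ be $Y$ with the other coordinates set to zero, and put

$$h_I(Y)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}h(Y^{I'}).$$

Then $h=\sum_Ih_I$. Each $h_I$ depends only on the coordinates in $I$ and has at most quadratic growth. If $I$ contains a hidden pair, then every term of $h$ ignores some coordinate in $I$, and so $h_I=0$. It follows that $h$ has the same mean under two centred normal laws whose covariance matrices $\Sigma_+$ and $\Sigma_-$ differ only at hidden pairs. Writing $E_\pm$ for these means, we get

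$$\langle gg',\Sigma_+-\Sigma_-\rangle=E_+\mathrm{bias}(v)-E_-\mathrm{bias}(v)\le\langle\mathbf K,\Sigma_+\rangle.\tag{A.1}$$

Suppose first that $\mathbf K$ is positive definite and that no $\mathbf X$ exists. The compact convex set $\{0\preceq\mathbf X\preceq\mathbf K\}$ is then strictly separated from the affine space of symmetric matrices agreeing with $gg'$ at hidden pairs. The separating functional is constant on that space. Hence there is a symmetric $\Lambda$, supported on hidden pairs, with

$$\max_{0\preceq\mathbf X\preceq\mathbf K}\langle\Lambda,\mathbf X\rangle<\langle\Lambda,gg'\rangle .$$

Let $\Lambda_\pm$ be the positive and negative spectral parts of $\mathbf K^{1/2}\Lambda\mathbf K^{1/2}$, and put $\Sigma_\pm=\mathbf K^{-1/2}\Lambda_\pm\mathbf K^{-1/2}$. Then $\Sigma_+-\Sigma_-=\Lambda$, and the maximum above equals $\mathrm{tr}\,\Lambda_+=\langle\mathbf K,\Sigma_+\rangle$. This contradicts (A.1).

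For singular $\mathbf K$, apply the result to $\mathbf K$ plus $\varepsilon$ times the identity, and take a limit point as $\varepsilon\downarrow0$. □

**Proof of Proposition 1.** Fix a block. Let $z_p$ be the $R\times1$ vector with entries $1/R_p$ at the rows receiving level $p$ and zero elsewhere. For $R_p\ge2$, let $Z_p$ be the matrix of the sample covariance over those rows. With $H_R=(I-J/R)/(R-1)$, the inclusion probabilities give

$$E(z_pz_{p^*}')=J/R^2+\Phi(t,t^*)H_R/R,\qquad E(Z_p)=H_R .$$

The same formulas hold independently for columns, with $C$ and $\Gamma$. The row, column and row-by-column mean products of the block are the bilinear forms with matrices $H_R\otimes J/C$, $J/R\otimes H_C$ and $H_R\otimes H_C$.

Put $\Omega=\Phi\circ M_1+\Gamma\circ M_2+\Phi\circ\Gamma\circ M_3$. Taking Kronecker products and averaging over blocks, we get $B^{-1}\sum_b\mathrm{cov}(\hat Y_b)=\Omega/(RC)$ and, at available entries,

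$$E(S_1)=M_1+\Gamma\circ M_3,\qquad E(S_2)=M_2+\Phi\circ M_3,\qquad E(S_3)=M_3 .$$

By independence across blocks, $\mathrm{var}(\hat\tau)=\langle L,\Omega\rangle/N$ and, if $B\ge2$, $E(S_0)=M_0+\Omega$. Collecting the coefficients of the $M_s$ gives (2). □

**Proof of Theorem 1.** Only the "only if" part needs proof.

<u>Step 1</u> (averaging). Take $\mathbf X$ from Lemma A.1, with $Y'\mathbf KY$ equal to the upper bound in (5). Average $\mathbf X$ over the group generated by permutations of blocks and permutations of rows and of columns within each block. This group preserves $\mathbf K$, $g$ and the hidden pairs, so the conclusion of the lemma persists.

An entry of $\mathbf X$ now depends only on the two treatment combinations and on the relation between the two units. There are five relations: the units lie in different blocks, or they lie in the same block with rows equal or not and columns equal or not. Each relation is symmetric. The projectors on the grand mean and on the four strata are linearly independent and constant on these relations, so they span the matrices with that property. (If $B=1$, there are four relations and four projectors.) Hence

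$$Y'\mathbf XY=\bar Y'X_*\bar Y+N^{-1}\sum_s\langle X_s,M_s\rangle$$

with symmetric $X_*$ and $X_s$. Taking $Y$ in one stratum at a time gives $X_*=0$ and $0\preceq X_s\preceq K_s$.

<u>Step 2</u> (hidden pairs). By (1), for two units in the same block, the entry of $N^2(\mathbf X-gg')$ is the $(t,t^*)$ entry of

$$X_0-L+\xi X_1+\eta X_2+\xi\eta X_3.\tag{A.2}$$

Here $\xi=1$ if the rows are equal and $\xi=-1/(R-1)$ otherwise, and $\eta$ is defined likewise for columns.

Let $(t,t^*)$ be unavailable for $S_1$. If $p\ne p^*$, any two units in the same row give a hidden pair. If $p=p^*$ and $R_p=1$, any two units in different rows of a block do so. In both cases $\xi=-1/\Phi(t,t^*)$, and (A.2) vanishes for both values of $\eta$. Therefore, at this entry,

$$X_1+\Phi\circ(L-X_0)=0,\qquad X_3-\Phi\circ X_2=0 .$$

Thus the matrices $A_1$ and $A_3$ in (3) vanish there. By symmetry, $A_2$ and $A_3$ vanish at entries unavailable for $S_2$. Every entry unavailable for $S_3$ is of one of these two kinds. So (3) defines an ANOVA estimator with bias matrices $X_s$, and it satisfies (5). □

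For product weights we use the matrices

$$\Pi_{00}=L,\quad\Pi_{10}=L_F-L,\quad\Pi_{01}=L_G-L,\quad\Pi_{11}=D-L_F-L_G+L .$$

In terms of $f$, they represent mutually orthogonal projections that sum to the identity.

**Proof of Theorem 2.** Only $A_0$ can be nonzero, so

$$X_1=\Phi\circ(A_0-L),\qquad X_2=\Gamma\circ(A_0-L),\qquad X_3=\Gamma\circ X_1 .$$

(a) With $f_p=E_w(f\mid p)$,

$$y'(\Phi\circ L)y=P\sum_p\alpha_p^2f_p^2-\Big(\sum_p\alpha_pf_p\Big)^2,\qquad y'L_Fy=\sum_p\alpha_pf_p^2 .$$

Thus $\Phi\circ L\preceq\kappa_F(P-1)L_F$. Taking $f$ to depend only on $p$ shows that $\kappa_F$ is also the least constant with $\Phi\circ L\preceq\kappa_F(P-1)D$.

Suppose a conservative $v$ has $\lambda(v)\le\lambda$. By Theorem 1, there is an $A_0\preceq\lambda(B-1)D$ with $X_1\succeq0$. By Schur's theorem,

$$\Phi\circ L\preceq\Phi\circ A_0\preceq\lambda(B-1)\,\Phi\circ D=\lambda(B-1)(P-1)D .$$

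Hence $\lambda(B-1)\ge\kappa_F$, and similarly $\lambda(B-1)\ge\kappa_G$.

Now take $A_0=\kappa L_+$, so that $\kappa L_F\preceq A_0\preceq\kappa D$. Since $\Phi\circ L_F=(P-1)L_F$,

$$0\preceq\kappa(P-1)L_F-\Phi\circ L\preceq X_1\preceq\kappa(P-1)D .$$

Similarly $0\preceq X_2\preceq\kappa(Q-1)D$, and Schur's theorem gives $0\preceq X_3\preceq\kappa(P-1)(Q-1)D$. Each of these constants is at most $\kappa\nu_s/(B-1)$, which proves (a).

(b) The matrix defining $\kappa_F$ equals $\mathrm{diag}(\sqrt\alpha)(PI-J)\mathrm{diag}(\sqrt\alpha)$. It is nnd, has trace $P-1$, and has rank $\min(P',P-1)$, where $P'$ is the number of positive $\alpha_p$. So $1/(P-1)\le\kappa_F\le1$. The upper bound is attained exactly when the rank is one, and the lower bound is attained for uniform $\alpha$. The same holds for $\kappa_G$, and (b) follows.

(c) The change from $y$ to $f$ is diagonal, so it commutes with entrywise multiplication. In terms of $f$, the conditions $0\preceq X_s\preceq\gamma_sD$ are convex in $A_0$ and invariant under permuting the levels of either factor. By Theorem 1 and averaging, we may take $A_0=\sum a_{ij}\Pi_{ij}$ with $a_{ij}\ge0$. Direct multiplication gives

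$$\Phi\circ\Pi_{0j}=\Pi_{1j},\qquad\Phi\circ\Pi_{1j}=(P-1)\Pi_{0j}+(P-2)\Pi_{1j},$$

with analogous formulas for $\Gamma$. The coefficients of $\Pi_{10}$ in $X_1$ and of $\Pi_{01}$ in $X_2$ must be nonnegative, so

$$a_{00}+(P-2)a_{10}\ge1,\qquad a_{00}+(Q-2)a_{01}\ge1 .$$

Therefore $A_0\succeq A(\theta)$ with $\theta=\max(0,1-a_{00})$. By Schur's theorem, replacing $A_0$ by $A(\theta)$ does not increase any $X_s$. For $A_0=A(\theta)$,

$$X_1=\theta\Big\{\frac{P-1}{P-2}\Pi_{00}+\frac{\Pi_{11}}{Q-2}\Big\},\qquad X_3=\theta\Big\{\frac{P-1}{P-2}\Pi_{01}+\frac{Q-1}{Q-2}\Pi_{10}+\Pi_{11}\Big\},$$

and $X_2$ is obtained from $X_1$ by interchanging $P$ and $Q$. All four bias matrices are nnd, and their largest coefficients are those in (6). □

**Proof of Theorem 3.** (a) As no $\alpha_p$ exceeds the sum of the others, the $\alpha_p$ are the side lengths of a closed planar polygon, possibly degenerate. So there are complex numbers $\zeta_p$ of modulus one with $\sum\alpha_p\zeta_p=0$. Choose $\omega_q$ likewise for $\beta$. For $i,j\in\{0,1\}$, let

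$$y^{ij}_t=(w_t/l_t)\,\zeta_p^{\,i}\,\omega_q^{\,j}$$

on the support of $l$, and $y_t^{ij}=0$ elsewhere. For Hermitian $X$, write $X^{ij}$ for the value of its Hermitian form at $y^{ij}$. Then

$$D^{ij}=1,\qquad L^{00}=1,\qquad L^{10}=L^{01}=0,\qquad L^{11}\ge0 .$$

If $X$ vanishes where $p\ne p^*$, then $X^{0j}=X^{1j}$. If it vanishes where $q\ne q^*$, then $X^{i0}=X^{i1}$.

Let $\gamma$ be attainable. Theorem 1 gives matrices satisfying (4) with $0\le X_s^{ij}\le\gamma_s$. By (4),

$$(X_0+X_1)^{00}-1=(X_0+X_1)^{10}\ge0,$$

so $\gamma_0+\gamma_1\ge1$. Similarly $\gamma_0+\gamma_2\ge1$.

Next, the functional $\Delta(X)=X^{00}-X^{10}-X^{01}+X^{11}$ vanishes at both $X_2+X_3$ and $X_0+X_2-L$. Subtracting,

$$1\le\Delta(L)=\Delta(X_0)-\Delta(X_3)\le2\gamma_0+2\gamma_3 .$$

(b) For product weights, $v_1$ has $X_0=\frac12(\Pi_{00}+\Pi_{11})$, and $v_2$ has

$$X_1=\Pi_{00}+\tfrac12(\Pi_{01}+\Pi_{11}),\quad X_2=\Pi_{00}+\tfrac12(\Pi_{10}+\Pi_{11}),\quad X_3=\tfrac12(\Pi_{10}+\Pi_{01}).$$

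This gives the stated profiles. Given $\gamma$ satisfying (7), use

- $2\gamma_0v_1+(1-2\gamma_0)v_2$ if $\gamma_0\le\frac12$;
- $(2\gamma_0-1)v_0+(2-2\gamma_0)v_1$ if $\frac12<\gamma_0\le1$;
- $v_0$ if $\gamma_0>1$.

(c) Apply (7) to $\gamma_s=\lambda\nu_s$. Since $\nu_0+\nu_1=BR-1$ and $\nu_0+\nu_2=BC-1$, we get $\lambda^*\ge1/(Bn-1)$.

For any $w$, the inequalities $0\preceq L\preceq L_F,L_G\preceq D$ show that $v_2$ has profile $(0,1,1,1)$. So the stated combination has profile $(\theta,1-\theta,1-\theta,1-\theta)$. Now $\theta=\nu_0/(Bn-1)$, and $1-\theta=B(n-1)/(Bn-1)\le\nu_s/(Bn-1)$ for $s=1,2,3$. □

**Proof of Theorem 4.** Here $L_F=(\Phi+J)\circ L$, $L_G=(\Gamma+J)\circ L$ and $D=(\Phi+J)\circ(\Gamma+J)\circ L$. By (2), $v_3$ has bias matrices $(0,L,L,D-L)$, and hence profile $(0,1,1,1)$. This proves sufficiency. In view of (7), it remains to show that $\gamma_0+\gamma_3\ge1$.

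<u>Step 1</u> (averaging). Average a nonnegative quadratic estimator over the group used for Theorem 1, acting on both the assignment and the outcomes. This preserves nonnegativity and the profile. The group is transitive on assignments. So the result is a single quadratic form in the observed array, sorted by levels. The coefficient of two observations depends only on their treatment combinations and on whether they share a block, a row or a column.

The products $\hat Y(t)\hat Y(t^*)$ and the available entries of $S_0,\dots,S_3$, indexed by unordered pairs, are linearly independent forms of this kind. They are as numerous as the free coefficients. Hence the estimator is $\hat Y'A_*\hat Y$ plus an ANOVA estimator.

When $Y_b(rc)$ is the same for all units, the variance, the bias bound and all the $S_s$ vanish. So $A_*=0$. The $S_s$ depend on mutually orthogonal components of the observed array, which can be varied separately. Nonnegativity therefore makes every $A_s$ nnd.

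<u>Step 2</u> (lower bound). We keep the notation of the previous proof. Let

$$\tilde\Phi(t,t^*)=\Phi(t,t^*)\bar\zeta_p\zeta_{p^*}-1=\delta(p,p^*)/\alpha_p-\bar\zeta_p\zeta_{p^*}-1 .$$

The functions $1$ and $\bar\zeta$ are orthonormal under $\alpha$, so $\tilde\Phi$ is nnd by Bessel's inequality. Define $\tilde\Gamma$ likewise. For nnd $A$, Schur's theorem gives

$$(\Phi\circ A)^{10}=\{(J+\tilde\Phi)\circ A\}^{00}\ge A^{00},\qquad(\Gamma\circ A)^{01}=\{(J+\tilde\Gamma)\circ A\}^{00}\ge A^{00},$$

$$(\Phi\circ\Gamma\circ A)^{11}=\{(J+\tilde\Phi)\circ(J+\tilde\Gamma)\circ A\}^{00}\ge(\Phi\circ A)^{10}+(\Gamma\circ A)^{01}-A^{00}.$$

Since $A_1$ vanishes where $p\ne p^*$, we have $(\Gamma\circ A_1)^{11}=(\Gamma\circ A_1)^{01}\ge A_1^{00}=A_1^{10}$. Similarly $(\Phi\circ A_2)^{11}\ge A_2^{01}$. Direct calculation gives

$$(\Phi\circ L)^{10}=(\Gamma\circ L)^{01}=(\Phi\circ\Gamma\circ L)^{11}=1 .$$

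Therefore, by (2) and $A_3\succeq0$,

$$\begin{aligned}\gamma_3\ge X_3^{11}&\ge(A_1+\Phi\circ A_0)^{10}+(A_2+\Gamma\circ A_0)^{01}-A_0^{00}-1\\&=X_1^{10}+X_2^{01}+1-X_0^{00}\ \ge\ 1-\gamma_0 .\qquad\square\end{aligned}$$

**Proof of Theorem 5.** Write $t=(p_1,\dots,p_k)$.

<u>Step 1</u> (reduction). Apply Lemma A.1 and average over permutations of the slices in each direction, as for Theorem 1. If $\gamma$ is attainable, we obtain matrices $0\preceq X_\sigma\preceq\gamma_\sigma D$ such that the quadratic form

$$N^{-1}\sum_{\sigma\ne\emptyset}\langle X_\sigma,M_\sigma\rangle-\tau^2\tag{A.3}$$

has zero coefficients at hidden pairs. Conversely, given such matrices, (A.3) has a Horvitz–Thompson unbiased estimator. Adding $\hat\tau^2$ to it gives a variance estimator with profile $\gamma$.

Put $X_\emptyset=-L$. As in (A.2), the coefficients of (A.3) are $N^{-2}\sum_\sigma X_\sigma(t,t^*)\prod_{i\in\sigma}\xi_i$. Here $\xi_i=1$ if the two units share a slice in direction $i$, and $\xi_i=-1/(R^{(i)}-1)$ otherwise. A pair is hidden exactly when $\xi_i=1$ and $p_i\ne p_i^*$ for some $i$. Products of the remaining $\xi_j$ are linearly independent functions of those $\xi_j$. So the condition on hidden pairs is

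$$X_\sigma+X_{\sigma\cup\{i\}}\ \text{ vanishes where }p_i\ne p_i^*,\qquad\text{for all }\sigma\text{ and }i\notin\sigma.\tag{A.4}$$

<u>Step 2</u> (necessity). For each factor, choose complex numbers $\zeta^{(i)}_{p_i}$ of modulus one with weighted mean zero. For $\pi\subseteq\sigma$, let $X^\pi$ be the Hermitian form of $X$ at the vector equal to $(w_t/l_t)\prod_{i\in\pi}\zeta^{(i)}_{p_i}$ on the support of $l$ and zero elsewhere.

The sum $\sum_{\pi\subseteq\sigma}(-1)^{|\pi|}X^\pi$ involves only entries with $p_i\ne p_i^*$ for all $i\in\sigma$. By (A.4), $X_\sigma=(-1)^{|\sigma|+1}L$ at those entries. Also $L^\emptyset=1$, and $L^\pi=0$ for $\pi\ne\emptyset$. Thus

$$\Big|\sum_{\pi\subseteq\sigma}(-1)^{|\pi|}X_\sigma^\pi\Big|=1 .$$

Each $X_\sigma^\pi$ lies in $[0,\gamma_\sigma]$, and each sign occurs $2^{|\sigma|-1}$ times. Hence $\gamma_\sigma\ge2^{1-|\sigma|}$.

<u>Step 3</u> (sufficiency). Let $E_i$ be the operator that averages $f$ over $p_i$ under $w$. These are commuting orthogonal projections. Put

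$$W_\sigma=\prod_{i\in\sigma}(\tfrac12I-E_i)\prod_{i\notin\sigma}E_i,$$

which is self-adjoint with norm at most $2^{-|\sigma|}$. For $\sigma\ne\emptyset$, define

$$y'X_\sigma y=E_w\{f\,(2^{-|\sigma|}I-W_\sigma)f\}.$$

Then $0\preceq X_\sigma\preceq2^{1-|\sigma|}D$. Also $y'X_\emptyset y=-E_w(fW_\emptyset f)$. For $i\notin\sigma$, the operator $W_\sigma+W_{\sigma\cup\{i\}}$ acts as $\frac12I$ in direction $i$. So (A.4) holds, and Step 1 completes the proof. □
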